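# Polynomial-Time Alignment of Multimodal Diffusion Models up to Shattering

Claude

*Autonomous unpublished manuscript*

## Abstract

For rewards of high rank, known guarantees for aligning a diffusion model pay either an isoperimetric constant or the density ratio between the aligned and pretrained laws. Both can be exponential in the dimension. We remove both when the reward is the log-likelihood of feedback about an unknown sample of the model, such as comparisons, measurements or a caption. On average over the feedback, a particle method with an $L^2$-accurate score samples the aligned law in polynomial time, unless some intermediate posterior *shatters* into superpolynomially many small metastable sets. In particular, any mixture of $k$ log-concave densities can be aligned to log-concave feedback in time $k$ times a polynomial, with no condition on weights or separation. The linear dependence on $k$ is optimal. The average cannot be dropped: worst-case feedback requires exponentially many score queries even for $k=2$.

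## 1 Introduction

A pretrained diffusion model with output density $p$ on $\mathbb R^d$ is usually adapted to a reward $r$ by solving

$$\min_q\ \{-\mathbb E_q[r]+\beta D_{\rm KL}(q\|p)\},\qquad\text{whose solution is}\quad q\propto p\,e^{r/\beta}.\tag{1}$$

Langevin methods for (1) rely on an isoperimetric inequality, whose constant is typically exponential for multimodal data. Kawata et al. (2025) avoid this assumption by combining dual averaging with Doob's $h$-transform. Their sampling bound, however, is polynomial in a constant $C_\rho\ge\sup q/p\ge\exp D_{\rm KL}(q\|p)$, as is the cost of rejection sampling. This constant is exponential once the reward changes many features of the output. That leaves the following question.

> *Can a multimodal diffusion model be aligned in polynomial time, with neither isoperimetry nor a bounded density ratio, from a score that is accurate only in $L^2(p)$?*

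We show that the answer is negative for worst-case rewards, even with two log-concave components and a concave reward. For rewards generated by feedback, the answer is positive unless the posterior shatters.

### 1.1 Our Contributions

- **A guarantee without isoperimetry or coverage.** Theorem 1 bounds the sampling error by the posterior mass held in metastable sets of mass at most $1/K$. The cost is $K$ times a polynomial, and the required score accuracy does not depend on $K$. Theorem 2 is a converse for the same algorithm.
- **Arbitrary log-concave mixtures.** Corollary 1 covers unknown components, arbitrary overlaps and arbitrarily small weights. To our knowledge, it is the first polynomial-time total variation guarantee for posterior sampling with this class of diffusion priors.
- **Lower bounds.** Every algorithm needs $\Omega(k)$ queries for $k$ components (Theorem 3), and $e^{\Omega(d)}$ queries for worst-case feedback (Theorem 4).
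- **Hardness implies shattering.** The argument also applies to discrete inference problems, including the inversion of any one-way function (Corollary 2).

The algorithm is the resample-move scheme of Gilks and Berzuini (2001) and Chopin (2002), with Langevin moves. The contribution is its analysis. We treat objective (1), and not the nonlinear objectives that Kawata et al. also consider.

### 1.2 Related work

**Alignment and posterior sampling.** Moitra et al. (2026a,b) handle linear and low-rank convex rewards with exact scores. They leave open the effect of score errors and of structure in $p$. Bruna and Han (2024) reduce posterior sampling to log-concave sampling in favorable signal-to-noise regimes. Parulekar et al. (2025) allow general priors but do not control total variation. Gupta et al. (2024) prove cryptographic hardness for general priors.

The closest result is by Xun et al. (2025). They combine a diffusion sampler with annealed Langevin dynamics, under $L^4$ score error, for priors that are log-concave globally or near a given estimate. We borrow their idea of averaging the score error over the observation.

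**Multimodal sampling.** Bounds for sequential Monte Carlo with local mixing require control of the mode weights along the whole path (Paulin et al., 2019; Lee and Santana-Gijzen, 2024). Those weights can be exponentially small here. Golowich et al. (2026) assume coverage of the intermediate targets. Huang et al. (2025) analyze annealing under weak Poincaré inequalities. Koehler et al. (2025) show that a higher-order spectral gap suffices when samples from the target are already available.

**Shattering.** Clustering of a Gibbs measure is widely used as evidence of hardness (Achlioptas and Coja-Oghlan, 2008; El Alaoui et al., 2023). We prove the reverse implication for Bayesian inference.

**Tools.** The proof combines four known ideas:

- average stability of Bayes updates (see McDonald and Yüksel, 2020);
- soft covering (Han and Verdú, 1993);
- the entropy method for random walks (Benjamini et al., 2015);
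- correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007).

Finding small non-expanding sets from a walk that fails to spread follows Arora et al. (2010) in spirit.

## 2 Problem Setting

We write $\|\mu\|$ for the total mass of $|\mu|$, so that $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|$. For a Markov kernel $M$ we write $M_x=M(x,\cdot)$.

**Rewards from feedback.** An unknown point $X\sim p$ generates answers $Y=(Y_1,\dots,Y_m)$. Given $X=x$ and the earlier answers, $Y_j$ has a known density $\ell_j(\cdot\mid x)$ with respect to $\nu$, which is Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$. We suppress the dependence on earlier answers. Define

$$\pi_j(x)\propto p(x)\prod_{i\le j}\ell_i(Y_i\mid x).$$

The target $\pi_m$ solves (1) for $r=\beta\sum_j\log\ell_j(Y_j\mid\cdot)$. Its expected divergence from $p$ is the mutual information $I(X;Y)$, which may be of order $d$ or larger.

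Our errors are averaged over $Y$. If the actual law of $Y$ has density at most $C$ relative to this model, the upper bounds lose a factor $C$. This covers the case where $X$ comes from any subpopulation of mass $1/C$.

**Diffusion models.** We access $p$ through a sampler with law $\hat p$ and a network $s$ such that

$$\mathrm{TV}(\hat p,p)\le\varepsilon_0,\qquad \mathbb E_p|s-\nabla\log p|^2\le\varepsilon_s^2 .$$

A diffusion model with $L^2$-accurate scores supplies both (Chen et al., 2023), with $p$ the data law at the early-stopping noise level.

**Shattering.** Let $(X_t)$ be the stationary Langevin diffusion $dX_t=\nabla\log\pi(X_t)\,dt+\sqrt2\,dB_t$. A set $A$ is a *$(K,\phi)$-trap* if

$$\pi(A)\le 1/K\qquad\text{and}\qquad Q(A):=\mathbb P[X_0\in A,\ X_1\notin A]\le\phi\,\pi(A).$$

The *shattered mass* of $\pi$ is

$$\mathrm{Sh}_{K,\phi}(\pi)=\sup\Big\{\sum_a\pi(A_a):\ A_1,A_2,\dots\text{ are disjoint }(K,\phi)\text{-traps}\Big\}.$$

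Expectations of this supremum are outer expectations. Small shattered mass permits arbitrarily high barriers between heavy modes. It also permits any number of small traps, provided their total mass is small.

There are two challenges.

**(A) Amplification.** Each reweighting can multiply the current error by a constant, so a mode that is negligible at one stage may dominate later.

**(B) Unknown modes.** The algorithm must preserve the weights of modes that it cannot identify or cross between.

## 3 Applications

**Example 1 (Pairwise preferences).** A user with ideal point $x$ prefers $a_j$ to $b_j$ with probability
$$\mathrm{sigmoid}\big((|b_j-x|^2-|a_j-x|^2)/\beta\big).$$
The pairs may depend on earlier answers. The argument is affine in $x$, so the likelihood is log-concave. This is a noisy form of the preference rule in the Gaussian mixture experiment of Kawata et al.

**Example 2 (Inverse problems).** Let $Y=AX+\sqrt\beta\,\xi$ with $\xi$ standard Gaussian. Then $r(x)=-\frac12|Ax-Y|^2$ up to a constant. The matrix $A$ may have any rank.

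**Example 3 (Embedding and caption rewards).** Let $\psi$ be a smooth embedding into the unit sphere of $\mathbb R^m$, and let $Y=\psi(X)/\beta+\xi$. Then $r(x)=\langle Y,\psi(x)\rangle$ up to a constant. Alternatively, the $Y_j$ may be the tokens of an autoregressive captioner. These rewards need not be concave, and Theorem 1 does not require concavity.

## 4 The Alignment Algorithm

Let $\hat b_j=s+\sum_{i\le j}\nabla\log\ell_i(Y_i\mid\cdot)$. The *move* $\hat M_j$ draws $\tau$ uniformly from $\{1,\dots,T\}$ and applies $\tau/h$ steps of

$$x\leftarrow x+h\,\hat b_j(x)+\sqrt{2h}\,\xi,\qquad \xi\sim\mathcal N(0,I_d).$$

**Phase 1: Absorbing the feedback.** Set $\eta_0=\hat p$. For $j=1,\dots,m$:

1. Draw $x_1,\dots,x_n$ independently from $\eta_{j-1}$.
2. Store the probability measure $\rho_j\propto\sum_i\ell_j(Y_j\mid x_i)\,\delta_{x_i}$. Use equal weights if all weights vanish.
3. Define $\eta_j=\rho_j\hat M_j$.

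**Phase 2: Sampling.** To sample from $\eta_m$, draw a point from $\rho_m$ and apply $\hat M_m$.

We measure the error by $\mathcal E_j=\mathbb E\,\mathrm{TV}(\eta_j,\pi_j)$. The expectation is over the feedback and the stored particles. Since it lies outside the distance, $\mathcal E_m$ measures the quality of a single stored generator, which can be reused for further samples.

## 5 Theoretical Analysis

### 5.1 The error bound and its converse

**Assumption 1.** For some $L\ge1$ and every $j$:

1. $\mathbb E|X|^2\le L$, and $\nabla\log\pi_j$ is $L_j$-Lipschitz with $\mathbb E L_j^3\le L^3$.
2. $\ell_j\le L$ and $\mathbb E|Y_j|\le L$.

If the data lie in a ball of radius $R$ and are smoothed by $\mathcal N(0,\sigma^2I)$, then $\nabla\log p$ is $(\sigma^{-2}+R^2\sigma^{-4})$-Lipschitz. Thus $L$ is polynomial in the natural parameters of Examples 1 and 2. The same holds in Example 3 when the embedding or the logits have polynomially bounded first and second derivatives.

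**Theorem 1.** *Suppose Assumption 1 holds. For $K\ge1$ and $\phi,\delta\in(0,1)$, choose*

$$n=\Big\lceil \frac{6L^2K}{\delta^4}\Big\rceil,\qquad T=\Big\lceil \frac{Ld}{\phi^2\delta^2}\Big\rceil,\qquad \frac1h=\Big\lceil \frac{2TL^2d}{\delta^2}\Big\rceil .$$

*Then for every $j\le m$,*

$$\mathcal E_j\le 2\varepsilon_0+j\big(15\delta+\sqrt T\,\varepsilon_s\big)+2\sum_{i=1}^j\mathbb E\,\mathrm{Sh}_{K,\phi}(\pi_i).$$

*The algorithm uses $n$ reference samples and at most $nmT/h=K\cdot\mathrm{poly}(d,m,L,1/\phi,1/\delta)$ further score evaluations.*

See Appendix A for the proof. The reason challenge (A) disappears is that the posterior mass of a fixed set is a martingale. Mass lost at one stage therefore does not grow, on average, at later stages.

The shattering term cannot be removed for this algorithm.

**Theorem 2.** *With the parameters of Theorem 1, for all $K'\ge1$, $\phi'>0$ and $j\ge1$,*

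$$\mathbb E\,\mathrm{Sh}_{K',\phi'}(\pi_j)\le\mathcal E_j+2\mathcal E_{j-1}+\frac n{K'}+T\phi'+4\delta+\sqrt T\,\varepsilon_s .$$

To read the two theorems together, take a sequence of instances with $m,L\le\mathrm{poly}(d)$ and $\varepsilon_0=\varepsilon_s=0$. The following statements are then equivalent.

- For every $a$ there is $b$ such that $\max_j\mathbb E\,\mathrm{Sh}_{d^b,d^{-b}}(\pi_j)\le d^{-a}$ for large $d$.
- For every inverse polynomial $\delta$, some polynomial $K$ and $1/\phi$ give $\max_j\mathcal E_j\le17m\delta$ for large $d$.

### 5.2 Multimodal reference models

**Proposition 1.** *Let $\nabla\log\pi$ be Lipschitz, and let $\pi=\sum_{i=0}^kw_i\mu_i$ be a mixture. Suppose $\mu_1,\dots,\mu_k$ satisfy $\mathrm{Var}_{\mu_i}f\le S\,\mathbb E_{\mu_i}|\nabla f|^2$ for smooth $f$, while $\mu_0$ is arbitrary. Then*
$$\mathrm{Sh}_{K,\phi}(\pi)\le w_0+2k/K+4(S+1)\phi .$$

When this is applied to $\pi_j$, the decomposition may change freely with $j$ and $Y$.

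**Corollary 1.** *Suppose Assumption 1 holds, $p$ is a mixture of $k$ log-concave densities, and each $\ell_j$ is log-concave in $x$. For $\epsilon\in(0,1)$ let $\delta=c\epsilon/m$, where $c>0$ is a universal constant. If*
$$\varepsilon_0\le\delta\qquad\text{and}\qquad\varepsilon_s\le\delta^4/\sqrt{L^3d},$$
*then the algorithm attains $\mathcal E_m\le\epsilon$ with $k\cdot\mathrm{poly}(d,m,L,1/\epsilon)$ reference samples and score evaluations.*

See Appendix B for the proofs. The algorithm needs only an upper bound on $k$.

### 5.3 Lower bounds

Here an algorithm may draw exact samples from $p$ and query an estimate of $\nabla\log(p*\mathcal N(0,\tau^2I))$ at any point and any $\tau\ge0$. Both count as queries. Its other computation is unrestricted. Both theorems use the feedback of Example 2 and satisfy Assumption 1 with $L=\mathrm{poly}(d)$.

**Theorem 3 (Dependence on $k$).** *Let $\omega$ be a large integer, $d=2\omega^6$ and $5\le k\le2^\omega$. Every algorithm with fewer than $k/2$ queries has expected TV error above $1/4$ on some mixture of $k$ log-concave densities. This holds with $L^2$ score error at most $e^{-\omega}$ at every noise level.*

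**Theorem 4 (Worst-case feedback).** *There is $c>0$ such that, for large odd $d$, some fixed value of $Y$ has the following property. Every algorithm with at most $e^{cd}$ queries has TV error $1-o(1)$ on some mixture of two log-concave densities with weights in $[1/3,2/3]$. This holds with score error at most $e^{-cd}$ at every point and every noise level.*

See Appendix C for the proofs. By Corollary 1, the instances of Theorem 4 are easy for typical $Y$.

### 5.4 Hardness implies shattering

**Corollary 2.** *Let $X$ take values in $\{0,1\}^d$ and suppose Assumption 1(2) holds. Replace one unit of Langevin time, in both the move and the definition of a trap, by one step of any $\pi_j$-invariant kernel determined by $Y_1,\dots,Y_j$. Then the error bound of Theorem 1 holds with $\varepsilon_s=0$.*

*In particular, let $f:\{0,1\}^d\to\{0,1\}^m$ be one-way and let $X$ be uniform. Let $\pi_j$ be uniform on the inputs that agree with $X$ on the first $j$ bits of $f$. Then, for single-bit-flip dynamics and every $b>0$,*
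$$\sum_{j=1}^m\mathbb E\,\mathrm{Sh}_{d^b,d^{-b}}(\pi_j)\ge\tfrac12-o(1).$$

## 6 Conclusion

For rewards generated by feedback, alignment is possible at a cost linear in the number of metastable states of the intermediate posteriors. Barrier heights and the density ratio play no role, and $L^2$ score accuracy is enough. We have not optimized the polynomial exponents or run experiments. It remains open to find a comparable average-case theory for nonlinear objectives such as DPO and KTO.

## References

- Achlioptas, Coja-Oghlan (2008). Algorithmic barriers from phase transitions. *FOCS*.
- Arora, Barak, Steurer (2010). Subexponential algorithms for unique games and related problems. *FOCS*.
- Benjamini, Duminil-Copin, Kozma, Yadin (2015). Disorder, entropy and harmonic functions. *Ann. Probab.*
- Bobkov (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*
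- Bruna, Han (2024). Provable posterior sampling with denoising oracles via tilted transport. *NeurIPS*.
- Chen, Chewi, Li, Li, Salim, Zhang (2023). Sampling is as easy as learning the score. *ICLR*.
- Chopin (2002). A sequential particle filter method for static models. *Biometrika*.
- El Alaoui, Montanari, Sellke (2023). Shattering in pure spherical spin glasses. arXiv preprint.
- Ge, Lee, Risteski (2018). Simulated tempering Langevin Monte Carlo II. arXiv preprint.
- Gilks, Berzuini (2001). Following a moving target. *J. R. Stat. Soc. B*.
- Golowich, Chen, Rohatgi, Singhal, Domingo-Enrich, Foster, Krishnamurthy (2026). Reject, resample, repeat. arXiv:2603.07887.
- Gupta, Jalal, Parulekar, Price, Xun (2024). Diffusion posterior sampling is computationally intractable. *ICML*.
- Han, Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- Holenstein (2007). Parallel repetition: simplifications and the no-signaling case. *STOC*.
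- Huang, Mohanty, Rajaraman, Wu (2025). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*.
- Kannan, Lovász, Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*
- Kawata, Oko, Nitanda, Suzuki (2025). Direct distributional optimization for provable alignment of diffusion models. arXiv:2502.02954.
- Kleinberg, Tardos (2002). Approximation algorithms for classification problems with pairwise relationships. *J. ACM*.
- Koehler, Lee, Vuong (2025). Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*.
- Lee, Santana-Gijzen (2024). Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv preprint.
- McDonald, Yüksel (2020). Exponential filter stability via Dobrushin's coefficient. *Electron. Commun. Probab.*
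- Moitra, Risteski, Rohatgi (2026a). Steering diffusion models with quadratic rewards. arXiv:2602.16570.
- Moitra, Risteski, Rohatgi (2026b). The tractability landscape of diffusion alignment. arXiv:2605.11361.
- Parulekar, Rout, Shanmugam, Shakkottai (2025). Efficient approximate posterior sampling with annealed Langevin Monte Carlo. arXiv preprint.
- Paulin, Jasra, Thiery (2019). Error bounds for sequential Monte Carlo samplers for multimodal distributions. *Bernoulli*.
- Xun, Gupta, Price (2025). Posterior sampling by combining diffusion models with annealed Langevin dynamics. *NeurIPS*.

## Appendix A. Error Analysis of the Algorithm

**Overview.** Let $P_j$ be the exact Langevin kernel for $\pi_j$ over unit time, and let $M_j=\frac1T\sum_{t=1}^TP_j^t$. For a $\pi$-invariant kernel $M$, define

$$\chi_K(M)=\int\|(M_x-K\pi)_+\|\,\pi(dx).$$

Lemma 1 shows that errors add across stages when $\chi_K(M_j)$ is small. Lemma 2 shows that a large $\chi_K$ produces traps. Lemma 3 bounds the implementation error

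$$\zeta_j=\mathbb E\int\mathrm{TV}\big((M_j)_x,(\hat M_j)_x\big)\,\pi_j(dx).$$

We track the error up to normalization, $e_j=\min_{c\ge0}\|c\eta_j-\pi_j\|$. A minimizer satisfies $|c-1|\le e_j\le1$. Hence $c\le2$ and

$$\mathrm{TV}(\eta_j,\pi_j)\le e_j\le2\,\mathrm{TV}(\eta_j,\pi_j).\tag{2}$$

### A.1 Errors add across stages

Let $z_j(y)=\int\ell_j(y\mid x)\,\pi_{j-1}(dx)$ and $\vartheta_j=\mathbb P[\ell_j(Y_j\mid X)>Gz_j(Y_j)]$, where $G\ge1$.

**Lemma 1.** $\ \mathbb Ee_j\le\mathbb Ee_{j-1}+2\zeta_j+\sqrt{2GK/n}+2\vartheta_j+2\,\mathbb E\chi_K(M_j).$

*Proof.* Condition on the earlier answers and on $\eta=\eta_{j-1}$. Write $\pi=\pi_{j-1}$, $\ell=\ell_j$ and $z=z_j$. Let $\pi^y,M^y,\hat M^y$ be the stage-$j$ objects when $Y_j=y$, chosen arbitrarily if $z(y)=0$. Let $c$ attain $e_{j-1}$, and let $\hat\eta$ be the empirical measure of the $n$ new particles. Under this conditioning, $Y_j$ has density $z$ and is independent of $\hat\eta$.

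Define Markov kernels
$$W_x(dy,dx')=\ell(y\mid x)\,\nu(dy)\,M^y_x(dx'),\qquad \hat W_x(dy,dx')=\ell(y\mid x)\,\nu(dy)\,\hat M^y_x(dx').$$
By invariance, $\pi W=z(y)\nu(dy)\pi^y(dx')$. When $Y_j=y$, the measure $c\,(\ell(y\mid\cdot)\hat\eta)\hat M^y/z(y)$ is a nonnegative multiple of $\eta_j$. Integrating against $z(y)\nu(dy)$ cancels the denominator and gives
$$\mathbb Ee_j\le\mathbb E\|c\hat\eta\hat W-\pi W\|.$$

Put $\alpha=(c\eta)\wedge\pi$ and $a=d\alpha/d\eta\in[0,c]$. Markov kernels contract $\|\cdot\|$, so

$$\|c\hat\eta\hat W-\pi W\|\le\|(c-a)\hat\eta\|+\|\pi-\alpha\|+\|(a\hat\eta)(\hat W-W)\|+\|(a\hat\eta-\alpha)W\|.\tag{3}$$

The first two terms have total expectation $\|c\eta-\alpha\|+\|\pi-\alpha\|=e_{j-1}$. Since $\alpha\le\pi$, the third has expectation at most $\int\|\hat W_x-W_x\|\,\pi(dx)$. This averages to $2\zeta_j$ when the conditioning is removed.

For the fourth term, write $W=W'+W''$ with
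$$W'_x(dy,dx')=\big(\ell(y\mid x)\wedge Gz(y)\big)\,\nu(dy)\,(M^y_x\wedge K\pi^y)(dx').$$
The remainder satisfies
$$0\le W''_x\le\big[(\ell-Gz)_+M^y_x+\ell\,(M^y_x-K\pi^y)_+\big]\nu(dy).$$
Its expected contribution is at most $2\|\pi W''\|$, which averages to at most $2\vartheta_j+2\mathbb E\chi_K(M_j)$.

Finally, let $\kappa(x,w)$ be the density of $W'_x$ with respect to $\pi W$. Then $\kappa\le GK$, and $\int\kappa(x,w)\,\pi(dx)\le1$ for almost every $w$. The particles are independent and $a^2\eta\le2\pi$, so
$$\mathbb E\Big|\frac1n\sum_ia(x_i)\kappa(x_i,w)-\int\kappa(x,w)\,\alpha(dx)\Big|\le\Big(\frac1n\int a^2\kappa^2\,d\eta\Big)^{1/2}\le\sqrt{\frac{2GK}n}.$$
Integrating over $w\sim\pi W$ bounds the contribution of $W'$. ∎

### A.2 A walk that does not spread yields traps

**Lemma 2.** *Let $(X_t)_{t=0,1,\dots}$ be a stationary Markov chain with law $\pi$ and kernel $P$, and define traps using $P$. If $\mathcal I=I(X_0;X_1)<\infty$ and $M=\frac1T\sum_{t=1}^TP^t$, then*
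$$\chi_K(M)\le\mathrm{Sh}_{K,\phi}(\pi)+\frac2\phi\Big(\sqrt{\frac{\mathcal I}{2T}}+\frac1T\Big).$$

*Proof.* Let $I_t=I(X_0;X_t)\le\mathcal I$. The Markov property and the chain rule give
$$\mathbb E\,D_{\rm KL}\big(P^t_{X_1}\,\|\,P^{t+1}_{X_0}\big)=I(X_1;X_{t+1}\mid X_0)=I_t-I_{t+1}.$$
The sum over $1\le t\le T$ is at most $\mathcal I$. Also, $\frac1T\sum_{t=1}^TP_x^{t+1}$ is within TV distance $1/T$ of $M_x$. By Pinsker's and Jensen's inequalities,
$$\Delta:=\mathbb E\,\mathrm{TV}(M_{X_0},M_{X_1})\le\sqrt{\mathcal I/(2T)}+1/T.$$

We now round $M$ to a partition. Since $\mathcal I<\infty$, we can write $M_x=\kappa(x,\cdot)\pi$ for almost every $x$, with $\kappa$ jointly measurable. By invariance, $\int\kappa(x,w)\,\pi(dx)=1$ for almost every $w$. The region
$$R_x=\{(w,u):0<u<\kappa(x,w)\}$$
has measure one under $\pi\otimes\mathrm{Leb}$.

Take a Poisson process $\{(w_a,u_a,t_a)\}$ with intensity $\pi(dw)\,du\,dt$ on $u,t>0$. Assign $x$ to the index $a$ with the least $t_a$ among those with $(w_a,u_a)\in R_x$. Almost surely, the resulting cells $A_a$ form a countable partition up to a null set. They have three properties.

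1. We have $A_a\subseteq\{\kappa(\cdot,w_a)>u_a\}$, so $\pi(A_a)\le1/u_a$ by Markov's inequality.
2. The pair assigned to $x$ is uniform on $R_x$. Hence the cells with $u_a\ge K$ have expected total mass $\chi_K(M)$.
3. Two points $x,x'$ are separated exactly when the first Poisson point in $R_x\cup R_{x'}$ lies in $R_x\triangle R_{x'}$. This has probability at most $2\,\mathrm{TV}(M_x,M_{x'})$. Hence $\mathbb E\sum_aQ(A_a)\le2\Delta$.

By property 3, the cells with $Q(A_a)>\phi\,\pi(A_a)$ have expected total mass at most $2\Delta/\phi$. By property 1, every other cell with $u_a\ge K$ is a trap. Property 2 now gives $\chi_K(M)\le\mathrm{Sh}_{K,\phi}(\pi)+2\Delta/\phi$. ∎

### A.3 The Langevin move

**Lemma 3.** *Let $\mathcal I_j$ be the information $\mathcal I$ for $(\pi_j,P_j)$. Under Assumption 1 and for $h\le1/L$,*
$$\mathbb E\,\mathcal I_j\le Ld,\qquad \zeta_j\le\sqrt{2TL^2hd}+\tfrac12\sqrt T\,\varepsilon_s .$$

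*Proof.* We use Girsanov's inequality in the following form. Suppose two processes have the same starting point and noise $\sqrt2\,dB$, and the second is driftless or an Euler scheme. Then the KL divergence of the first from the second is at most one quarter of the expected integrated squared drift difference along the first. Novikov's condition is not needed (see Chen et al., 2023).

Fix the feedback, let $b=\nabla\log\pi_j$, and run the stationary diffusion. Integration by parts gives $\mathbb E_{\pi_j}|b|^2\le L_jd$. Given $X_0$, the process $X_t-(1-t)X_0$ starts at $0$, has drift $b(X_t)+X_0$, and ends at $X_1$. Therefore
$$\mathcal I_j\le\mathbb E\,D_{\rm KL}\big((P_j)_{X_0}\,\|\,\mathcal N(0,2I)\big)\le\tfrac12\big(L_jd+\mathbb E_{\pi_j}|x|^2\big).$$
The average of $\pi_j$ over the feedback is $p$. This proves the first claim.

For $|t-t'|\le h$ we have $\mathbb E|X_t-X_{t'}|^2\le2h^2L_jd+4hd$. So the divergence between the exact and implemented paths on $[0,T]$, both started from $\pi_j$, is at most
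$$\tfrac T2\Big(L_j^2(2h^2L_jd+4hd)+\mathbb E_{\pi_j}|s-\nabla\log p|^2\Big).$$
Its average over the feedback is at most $3TL^2hd+T\varepsilon_s^2/2$. Pinsker's and Jensen's inequalities give the second claim. ∎

### A.4 Proofs of Theorem 1 and Corollary 2

Take $G=3L^2/\delta^2$. The event defining $\vartheta_j$ forces $z_j(Y_j)<L/G$, so
$$\vartheta_j\le\mathbb P[|Y_j|>L/\delta]+\frac LG\,\nu([-L/\delta,L/\delta])\le2\delta.$$
The choice of $n$ gives $\sqrt{2GK/n}\le\delta$. Lemmas 2 and 3 give
$$2\zeta_j\le2\delta+\sqrt T\varepsilon_s,\qquad \mathbb E\chi_K(M_j)\le\mathbb E\,\mathrm{Sh}_{K,\phi}(\pi_j)+4\delta.$$
Lemma 1 becomes
$$\mathbb Ee_j\le\mathbb Ee_{j-1}+15\delta+\sqrt T\varepsilon_s+2\,\mathbb E\,\mathrm{Sh}_{K,\phi}(\pi_j).$$
Summing over the stages and using (2) proves Theorem 1.

Lemmas 1 and 2 hold for any invariant kernel. On $\{0,1\}^d$ we have $\mathcal I_j\le d$ and $\zeta_j=0$, which replace Lemma 3. This proves the first part of Corollary 2.

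For the second part, take $K=1/\phi=d^b$ and $\delta=1/(md)$. The kernel flips a uniformly chosen bit whenever doing so preserves the first $j$ outputs. The algorithm runs in polynomial time and inverts $f$ with probability at least $1-\mathcal E_m$. One-wayness forces $\mathcal E_m\to1$, and the claim follows. ∎

### A.5 Proof of Theorem 2

We first show that $\bar\rho_j=\mathbb E[\rho_j\mid Y_1,\dots,Y_j]$ is close to $\pi_j$. In the notation of Lemma 1, let $\tilde\rho=c\,\ell(Y_j\mid\cdot)\hat\eta/z(Y_j)$. Apply the argument for (3) to the kernel $\ell(y\mid x)\nu(dy)$, with the move omitted. This gives
$$\mathbb E\|\rho_j-\tilde\rho\|=\mathbb E\big|1-\|\tilde\rho\|\big|\le\mathbb Ee_{j-1}+5\delta.$$
Averaging $\tilde\rho$ over the new particles gives $c\,\ell\eta/z$, whose expected distance from $\pi_j$ in $\|\cdot\|$ is at most $\mathbb Ee_{j-1}$. By convexity and (2),
$$\mathbb E\,\mathrm{TV}(\bar\rho_j,\pi_j)\le2\mathcal E_{j-1}+3\delta.\tag{4}$$

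Now fix the feedback and disjoint $(K',\phi')$-traps with union $U$. Let $V$ be the union of those traps that contain a particle of $\rho_j$. Then $\pi_j(V)\le n/K'$, so
$$\pi_j(U)\le n/K'+\mathrm{TV}(\eta_j,\pi_j)+\eta_j(U\setminus V).$$

A move that ends in $U\setminus V$ ends in a trap that does not contain its starting point. For the exact move started from $\pi_j$, this has probability at most $T\phi'$, because the stationary flow into a set equals the flow out of it. Hence the average of $\eta_j(U\setminus V)$ over the particles is at most
$$T\phi'+\mathrm{TV}(\bar\rho_j,\pi_j)+\int\mathrm{TV}\big((M_j)_x,(\hat M_j)_x\big)\,\pi_j(dx).$$
Take the supremum over trap families, average over the feedback, and apply (4) and Lemma 3. ∎

## Appendix B. Shattered Mass of Mixtures

**Proof of Proposition 1.** Let $A$ be a trap, and let $f$ be the result of applying the Langevin semigroup to $1_A$ for time $1/2$. Let $\Sigma$ be the spectral measure of $1_A$ for minus the generator. Then $Q(A)=\int(1-e^{-\lambda})\,d\Sigma$, and
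$$\mathbb E_\pi|\nabla f|^2=\int\lambda e^{-\lambda}\,d\Sigma\le Q(A),\qquad \mathbb E_\pi(1_A-f)^2=\int(1-e^{-\lambda/2})^2\,d\Sigma\le Q(A).$$

Call $i\ge1$ *heavy* if $w_i\ge2/K$. For heavy $i$ we have $\mu_i(A)\le1/2$, so
$$\tfrac12\mu_i(A)\le\mathrm{Var}_{\mu_i}1_A\le2S\,\mathbb E_{\mu_i}|\nabla f|^2+2\,\mathbb E_{\mu_i}(1_A-f)^2 .$$
The Poincaré inequality extends to $f$ by approximation, since $\mu_i\le\pi/w_i$. Multiplying by $w_i$ and summing gives
$$\sum_{i\text{ heavy}}w_i\mu_i(A)\le4(S+1)\phi\,\pi(A).$$
Sum this over disjoint traps. The remaining components have total weight at most $w_0+2k/K$. ∎

**Proof of Corollary 1.** Every log-concave law $\mu$ satisfies a Poincaré inequality with constant $C_0\mathbb E_\mu|x|^2$, where $C_0$ is universal (Kannan et al., 1995; Bobkov, 1999).

Each $\pi_j$ is a mixture of $k$ log-concave laws. Set $S=L/\delta$, and merge into $\mu_0$ all components with $C_0\mathbb E_\mu|x|^2>S$. By Markov's inequality, $\mathbb Ew_0\le C_0L/S=C_0\delta$.

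With $K=k/\delta$ and $\phi=\delta^2/L$, Proposition 1 gives $\mathbb E\,\mathrm{Sh}_{K,\phi}(\pi_j)\le(C_0+10)\delta$. Also $T\le2L^3d/\delta^6$, so $\sqrt T\varepsilon_s\le2\delta$. Theorem 1 yields $\mathcal E_m=O(m\delta)$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

We hide the label of each component in a high-frequency signal, adapting an idea of Gupta et al. (2024).

**Construction.** Let $N=\omega^6$, $\gamma=1/(4\omega^2)$ and $x=(u,v)\in\mathbb R^N\times\mathbb R^N$. With $g$ the standard normal density, set
$$g_\pm(t)=(1\pm\gamma\sin\omega t)\,g(t).$$
These are probability densities with $-(\log g_\pm)''\in[1/2,3/2]$. Choose distinct centers $a_1,\dots,a_k\in\{0,N\}^N$ and independent uniform sign vectors $c_1,\dots,c_k\in\{\pm1\}^N$. Define
$$p(u,v)=\frac1k\sum_{i=1}^k\mathcal N(u;a_i,I)\prod_{l=1}^Ng_{c_{il}}(v_l),\qquad Y=v+\xi/\omega.$$
The component scores have bounded derivatives and differ from one another by at most $\mathrm{poly}(N)$ at every point. So Assumption 1 holds.

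**The feedback determines the component.** Let $J$ be the component of $X$. We have
$$\mathbb E[c_{Jl}\sin\omega Y_l]=\tfrac12\gamma e^{-1/2}(1-e^{-2\omega^2})\ge\gamma/4,$$
while the corresponding mean is zero for $i\ne J$. By Hoeffding's inequality, $J$ is the only index with $\sum_lc_{il}\sin\omega Y_l>N\gamma/8$, except with probability $ke^{-N\gamma^2/128}=o(1)$.

With probability $1-o(1)$, the center nearest to $u$ is also $a_J$. An algorithm with expected TV error at most $1/4$ on every instance therefore recovers $J$ with probability at least $3/4-o(1)$.

**The oracle.** For $\tau\ge1$, return the score of the same model with $\gamma=0$. At these noise levels, convolution damps the sine in $g_\pm$ by the factor $e^{-\omega^2\tau^2/(2+2\tau^2)}\le e^{-\omega^2/4}$. The error is thus at most $\mathrm{poly}(N)e^{-\omega^2/4}$ everywhere.

For $\tau<1$, return the score of the smoothed component whose center is nearest to the query. The true score is a posterior average of component scores. The mean squared error is therefore at most $\mathrm{poly}(N)$ times the probability that the nearest center is wrong, and that probability is at most $ke^{-N^2/16}$. Both errors are below $e^{-\omega}$.

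**Counting queries.** Each score query or reference sample reads at most one vector $c_i$. Replace $c_J$ in the oracle by an independent copy. The whole execution is then independent of $J$, and it agrees with the real execution until index $J$ is read. With $q$ queries, the success probability is at most $(q+1)/k$. This is below $0.7$ when $q<k/2$ and $k\ge5$, a contradiction. ∎

### C.2 Proof of Theorem 4

One component passes underneath the other and resurfaces in a hidden direction. Ge et al. (2018) hide a component from density queries. Here it must be hidden at every noise level.

**Construction.** Let $x=(t,u,v)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, $b=N^{-2}$ and $a=b/12$. Let $\mathsf U$ be uniform on the unit ball and $\mathsf V$ uniform on $[-b,b]^N$. Put $g(t)=16N^2t(1-t)+Nt$. For a uniformly random unit vector $\theta$, define two measures on $\{0\le t\le1\}$:
$$\mu=e^{-N^3t+g(t)}\,dt\,\mathsf U(du)\,\mathsf V(dv),$$
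$$\mu_\theta=e^{-N^3t}\,1\{\langle\theta,u\rangle\ge2t-\tfrac32\}\,dt\,\mathsf U(du)\,\delta_0(dv).$$
Both are log-concave and have mass $(1+o(1))N^{-3}$. Let $p\propto(\mu+\mu_\theta)*\mathcal N(0,a^2I)$. The feedback is $(t,v)$ plus $\mathcal N(0,a^2I)$ noise, and we fix its value to be $Y=(2,0)$. Assumption 1 holds because both measures have bounded support.

Let $\mu_\circ$ be the restriction of $\mu_\theta$ to $t\le1/4$. It does not depend on $\theta$. The *null model* is obtained by replacing $\mu_\theta$ with $\mu_\circ$.

**Queries do not reveal $\theta$.** For a query at $y$ with noise level $\tau$, put $\sigma^2=a^2+\tau^2$ and $\Phi(x)=e^{-|x-y|^2/(2\sigma^2)}$. This function factors as $\Phi_t\Phi_u\Phi_v$. Let $\mathsf U_\Phi\propto\Phi_u\mathsf U$, and let $\bar u$ be its mean. Call the query *blind* if $\langle\theta,\bar u\rangle\le1/8$. A fixed query is blind with probability at least $1-e^{-N/128}$.

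We claim that a blind query satisfies
$$(\mu_\theta-\mu_\circ)(\Phi)\le3e^{-N}\mu(\Phi).\tag{5}$$
By Jensen's inequality, $\Phi_v(0)/\mathsf V(\Phi_v)\le e^{Nb^2/(6\sigma^2)}$. This ratio is always at most $e^{24N}$, and it is at most $2$ when $\sigma\ge1/N$. We split the left side of (5) according to $t$.

- On $[1/4,7/8]$ we have $g\ge N^2$. The contribution is at most $e^{24N-N^2}\mu(\Phi)$.
- On $[7/8,1]$ we have $g\ge N$. If $\sigma\ge1/N$, the contribution is at most $2e^{-N}\mu(\Phi)$.
- On $[7/8,1]$ with $\sigma<1/N$, the constraint forces $\langle\theta,u\rangle\ge1/4$. Since $\mathsf U_\Phi$ is $N^2$-strongly log-concave, this event has $\mathsf U_\Phi$-mass at most $e^{-N^2/128}$. The contribution is at most $e^{24N-N^2/128}\mu(\Phi)$.

This proves (5) for large $N$.

The score equals $(\bar x-y)/\sigma^2$, where $\bar x$ is the mean of the normalized measure $\Phi\cdot(\mu+\mu_\theta)$. The support has diameter at most $3$. By (5), the true and null scores differ by at most $9e^{-N}/a^2\le e^{-N/2}$ at a blind query.

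Let the oracle return the null score at blind queries and the true score otherwise. Taking $\Phi=1$ in the first two cases above also shows that $p$ is within TV distance $3e^{-N}$ of the null model. So an algorithm with at most $e^{N/200}$ queries agrees with its execution on the null model with probability $1-o(1)$. The output of that execution is independent of $\theta$.

**The target reveals $\theta$.** In the variables before smoothing, the likelihood is proportional to $e^{-((t-2)^2+|v|^2)/(4a^2)}$. Let
$$w(t)\propto e^{-N^3t-(t-2)^2/(4a^2)}$$
be a probability density on $[0,1]$. Its logarithmic derivative is at least $N^4$, so $1-t$ is stochastically dominated by an exponential variable of rate $N^4$. Since $g(t)\le N+16N^2(1-t)$, we get $\int we^g\le2e^N$.

Up to a common factor, the posterior mass of $\mu$ is therefore at most
$$2e^N(\sqrt\pi\,a/b)^N\le2(0.41)^N.$$
On the same scale, the mass of $\mu_\theta$ is at least
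$$\mathsf U(\langle\theta,u\rangle\ge1/2)\ge(3/4)^{N/2}/\mathrm{poly}(N),$$
and its part with $t<7/8$ is at most $e^{-N^4/8}$.

The smoothing noise in $u$ is independent of the feedback and has norm $o(1)$ with high probability. Hence the target gives mass $1-o(1)$ to
$$\{|u|\le2,\ \langle\theta,u\rangle\ge1/5\}.$$
An output independent of $\theta$ lies in this set with probability at most $e^{-N/200}$. The TV error averaged over $\theta$ is thus $1-o(1)$, so the same holds for some $\theta$. ∎
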